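# A Sharp Rank Threshold for Computing Bounds in Gaussian Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kamath–Karmarkar bound on the minimum of $x^TQx$ over $\{-1,1\}^n$ is the value of a semidefinite program. It is often computed by local search over $n$ unit vectors in $R^p$, the method of Burer and Monteiro. For general $Q$, the known guarantee of exactness needs $p$ of about $\sqrt{2n}$. We find the threshold when $Q$ is drawn from the Gaussian orthogonal ensemble. Let $c_*=\frac52(\frac{4}{15\pi})^{2/5}\approx0.932$ and fix $\epsilon\in(0,1)$. With probability tending to one, every second-order stationary point gives the exact bound when $p\ge(1+\epsilon)c_*n^{2/5}$, and no feasible point does when $p\le(1-\epsilon)c_*n^{2/5}$. We also prove a sufficient condition for exactness that applies to every symmetric $Q$.

**Keywords:** Bounds, quadratic optimization, Burer–Monteiro method, local minima, random matrices.

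## 1 Outline

Section 2 describes the problem and states the results. Section 3 proves the condition that applies to every matrix. In Section 4 we estimate the bound for a Gaussian matrix and describe its nearly optimal solutions. Section 5 studies the small eigenvalues of the matrix that certifies the bound. Section 6 uses these estimates to rule out non-optimal stationary points. Conclusions are in Section 7.

## 2 Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, and consider minimizing $x^TQx$ over $\{-1,1\}^n$. Kamath and Karmarkar [9] replace the cube by an enclosing ellipsoid and optimize the ellipsoid. This gives the lower bound

$$b(Q)=\max\Big\{\sum_i z_i \;\Big|\; M(z)=Q-\mathrm{diag}(z)\succeq0\Big\}. \tag{1}$$

Write $\langle A,B\rangle=tr(A^TB)$, and let $\mathcal E$ be the set of positive semidefinite matrices with unit diagonal. By duality, $b(Q)=\min_{X\in\mathcal E}\langle Q,X\rangle$, which is the relaxation used for Max-Cut in [7]. Let $z^*$ and $X^*$ be optimal, and put $M^*=M(z^*)$. Then $M^*X^*=0$, so $z^*$ is unique. Let $0=\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M^*$.

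The interior point method of [9] inverts dense matrices at every step. Burer and Monteiro [4] avoid this by applying local search to

$$\min\ \langle Q,YY^T\rangle\quad s.t.\quad Y\in R^{n\times p}\text{ has unit rows } y_1,\dots,y_n. \tag{2}$$

A feasible $Y$ is a *second-order point* if, for some $z\in R^n$,

$$M(z)Y=0,\qquad \langle V,M(z)V\rangle\ge0\ \text{ whenever the rows of } V \text{ satisfy } \langle v_i,y_i\rangle=0. \tag{3}$$

Every local minimum is a second-order point. The *gap* of a feasible $Y$ is

$$g=\langle Q,YY^T\rangle-b(Q)=\langle M^*,YY^T\rangle .$$

A second-order point with $g=0$ has $z=z^*$, and so it solves (1). We ask how large $p$ must be for every second-order point to have gap zero.

For almost every $Q$, the condition $p(p+1)/2>n$ suffices [3], and a smoothed version holds at a comparable rank [5]. Slightly below this rank, the conclusion fails on a set of matrices of positive measure [18]. Exceptional matrices fail even at $p=n/2$ [13]. For any $p\ge2$ the gap is $O(n\|Q\|/p)$ [12], but this does not show that it vanishes. Exactness at small $p$ is known when $X^*$ has rank one and $\mu_n/\mu_2$ is small [11] [15].

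Our first result puts no restriction on the rank of $X^*$.

**Theorem 1.** *Let $Q$ be any symmetric matrix and let $2\le p\le n$. If $\mu_1+\dots+\mu_p>2\mu_n$, then every second-order point of (2) has gap zero.*

Our main result concerns the Gaussian orthogonal ensemble (GOE). Here the entries $Q_{ij}$, $i\le j$, are independent centered normal variables of variance $(1+\delta_{ij})/n$.

**Theorem 2.** *Let $Q$ be a GOE matrix, let $c_*=\frac52(\frac4{15\pi})^{2/5}$, and fix $\epsilon\in(0,1)$. There is $c(\epsilon)>0$ such that the following hold with probability tending to one.*

*(a) For all $p\ge(1+\epsilon)c_*n^{2/5}$, every second-order point of (2) has gap zero.*

*(b) For all $p\le(1-\epsilon)c_*n^{2/5}$, every feasible point of (2) has gap at least $c(\epsilon)n^{3/5}$.*

Thus non-optimal second-order points disappear within a factor $1+o(1)$ of the smallest rank at which an optimal solution exists.

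Hastings [8] and Aspelmeier and Moore [1] predicted, by physical arguments, that $X^*$ has rank of order $n^{2/5}$. Ranks of optimal solutions of random instances are studied rigorously in [2] and [20]. Part (b) belongs to that line of work, and we include it to show that (a) is sharp. Our contribution is (a), which controls all second-order points.

The proof of (a) has two stages. We first show that every second-order point is close to $X^*$. We then apply an inequality that is homogeneous in the gap, and so excludes positive gaps however small.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\circ$ for the entrywise product. For vectors $c,d,\delta$, the corresponding diagonal matrices are $C,D,\Delta$.

## 3 A Condition for Arbitrary Matrices

As in [12], we test (3) on rank-one matrices projected onto the tangent space. Let $Y^*=(X^*)^{1/2}$, with rows $y_i^*$.

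**Lemma 3.1 The gap bounds the singular values**

*Let $Y$ be a second-order point with $p\ge2$. Let $R\in R^{p\times n}$ have $\|R\|\le1$, and put $w_i=2-2\langle y_i^*,R^Ty_i\rangle$. Then*

$$gI_p\preceq\mu_nY^T\mathrm{diag}(w)Y .$$

**Proof:**
Let $X=YY^T$, $e=z^*-z$ and $M=M(z)=M^*+\mathrm{diag}(e)$. Since $MY=0$, we have $\sum e_i=-g$. Taking $V$ with one nonzero row in (3) gives $M_{ii}\ge0$, so $-e_i\le\mu_n$.

Let $N=Y^*-YR$, with rows $n_i$. Then $MN=\mathrm{diag}(e)Y^*$ and $\langle N,MN\rangle=-g$.

Fix a unit vector $a\in R^p$ and let $s=Ya$. For each column $u$ of $N$, apply (3) to the rows $v_i=u_i(a-s_iy_i)$. They satisfy

$$\langle v_i,v_j\rangle=u_iu_j(1-s_i^2-s_j^2+s_is_jX_{ij}).$$

Summing over the columns gives

$$g\le-2\sum_i s_i^2e_i\langle y_i^*,n_i\rangle+\langle M,\,ss^T\circ NN^T\circ X\rangle .$$

The entrywise product is positive semidefinite, so the last term is at most $\sum_i(\mu_n+e_i)s_i^2\|n_i\|^2$. Also $\|n_i\|^2-2\langle y_i^*,n_i\rangle=\|R^Ty_i\|^2-1\le0$. Hence

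$$g\le\mu_n\sum_is_i^2\big(\|n_i\|^2+1-\|R^Ty_i\|^2\big)=\mu_n\sum_iw_is_i^2 .$$

∎

**Proof of Theorem 1:**
The choice $R=0$ gives

$$gI_p\preceq2\mu_nY^TY,\qquad\text{and hence}\qquad g\le2\mu_nn/p. \tag{4}$$

So $YY^T$ has $p$ eigenvalues that are at least $g/(2\mu_n)$. It follows that $g=\langle M^*,YY^T\rangle\ge g(\mu_1+\dots+\mu_p)/(2\mu_n)$, which forces $g=0$. ∎

## 4 The Bound for a Gaussian Matrix

### 4.1 Notation and tools

From now on $Q$ is a GOE matrix. Put

$$\kappa=n^{-2/5},\qquad k=\lfloor n^{0.41}\rfloor,\qquad\tau=n^{-0.19},\qquad\eta=1/\log n .$$

The notation $\tilde O$ hides powers of $\log n$. Unless stated otherwise, estimates hold with probability tending to one, uniformly over all objects that obey the stated $O(\cdot)$ and $o(\cdot)$ hypotheses.

Let $L=Q-\lambda_{min}(Q)I=O\hat\Lambda O^T$, with eigenvalues $0=\ell_1\le\dots\le\ell_n$. The matrix $O$ is Haar distributed and independent of $\hat\Lambda$. Let $U$ consist of its first $k$ columns, and put $\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_k)$ and $P=I-UU^T$.

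We use three standard tools.

*Rigidity* [6]. Every eigenvalue of $Q$ is within $n^{-0.6}$ of the corresponding quantile of the semicircle law on $[-2,2]$. In particular $\lambda_{min}(Q)=-2+o(\kappa)$, $\|L\|=4+o(1)$, and

$$\ell_j=(1+o(1))(3\pi j/2n)^{2/3}+o(\kappa)\qquad(j\le k+1).$$

Except in Lemmas 4.3 and 5.1, we condition on eigenvalues with this property.

*Concentration* [10]. An $A$-Lipschitz function of independent standard normal variables deviates by $t$ from its mean with probability at most $2e^{-t^2/2A^2}$. On $SO(m)$, with the geodesic Frobenius metric, the bound for deviation from the mean or median is $O(e^{-cmt^2/A^2})$, where $c>0$ is absolute. We apply this to $O$, or to its last $n-k$ columns given $U$. Our functions do not depend on the signs of these columns, so the determinant is irrelevant.

*Comparison.* Suppose $Y$ and $Y'$ each have orthogonal columns, of lengths $\nu_a$ and $\nu'_a$. Then

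$$\|YY^T-Y'Y'^T\|_F^2\le2\|Y\mathrm{diag}(\nu)-Y'\mathrm{diag}(\nu')\|_F^2 .$$

Indeed, the right side minus the left is at least $\sum_a[(\nu_a^2-\nu_a'^2)^2+2(\nu_a\nu'_a-(Y^TY')_{aa})^2]$. The Sudakov–Fernique inequality [17] says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum. So for a compact family of such $Y$, a deterministic continuous $\psi$, and a standard normal matrix $\Xi$,

$$E\max\big[\psi-\langle Q,YY^T\rangle\big]\le E\max\big[\psi+2n^{-1/2}\langle\Xi,Y\mathrm{diag}(\nu)\rangle\big]. \tag{5}$$

We record two consequences of rigidity and concentration. Let $G=(L+\eta I)^{-1}$, so that $\|G\|\le\log n$. The numbers $\gamma=tr(G)/n$ and $\gamma'=tr(GP)/(n-k)$ are $1+o(1)$, and

$$\max_{i,j}|G_{ij}-\gamma\delta_{ij}|=\tilde O(n^{-1/2}),\qquad |v^T(GP-\gamma'P)v'|\le\tilde O(n^{-1/2})\|v\|\|v'\|. \tag{6}$$

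The second estimate holds simultaneously for any polynomial number of pairs $v,v'$ determined by $U$.

Next define $\theta$ by $\sum_j(\theta-\ell_j)_+=1$. Put

$$B^*=(\theta I-\Lambda)_+,\qquad r=\mathrm{rank}\,B^*,\qquad \Phi=\langle\Lambda,B^*\rangle+\tfrac12\|B^*\|_F^2=\theta-\tfrac12\|B^*\|_F^2 .$$

For $t$ of order $\kappa$, the number of $\ell_j$ below $t$ is asymptotic to $2nt^{3/2}/3\pi$. Integration gives

$$\theta\sim(15\pi/4)^{2/5}\kappa,\qquad r\sim c_*/\kappa,\qquad\|B^*\|_F^2\sim4\theta/7,\qquad\Phi\sim5\theta/7 .$$

### 4.2 The lowest eigenvectors

For a symmetric $k\times k$ matrix $B$, let $\mathcal AB\in R^n$ have entries $n(UBU^T)_{ii}-tr B$. These entries sum to zero. If $f\in R^n$ has mean $\bar f$, then the adjoint of $\mathcal A$ satisfies

$$U^T\mathrm{diag}(f)U=\bar fI+\mathcal A^*f/n. \tag{7}$$

**Lemma 4.1 Properties of the diagonal map**

*(i) $\|\mathcal A^*\mathcal A/n-2\,\mathrm{Id}\|=o(1)$.*

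*(ii) The rows of $U$ have squared length $O(k/n)$, and $\|\mathcal AB^*\|_\infty=\tilde O(\sqrt\kappa)$.*

*(iii) If $\|T\|_F^2=O(\kappa)$, then the squared distance from $\mathcal AT/2$ to $[-\tau,\tau]^n$ is $o(n\kappa)$.*

**Proof:**
Write $U=\Xi\Sigma/\sqrt n$, where $\Xi$ has standard normal rows $\xi_i\in R^k$ and $\Sigma=(\Xi^T\Xi/n)^{-1/2}$. We have $\|\Sigma-I\|=O(\sqrt{k/n})$ and $\max\|\xi_i\|^2\le2k$.

Put $\chi_i=\xi_i\xi_i^T-I$ and $(\mathcal A_0B)_i=\langle\chi_i,B\rangle$. The $\chi_i$ are independent and centered, with covariance $2\,\mathrm{Id}$. They have Frobenius norm at most $3k$, except with probability $e^{-\Omega(k)}$. Since $k^2\log n=o(n)$, truncation and the matrix Chernoff bound [16] give (i) for $\mathcal A_0$.

The average of the $\chi_i$ has Frobenius norm $o(1)$, and $\mathcal AB$ is $\mathcal A_0(\Sigma B\Sigma)$ minus its mean. Hence $\|\mathcal A-\mathcal A_0\|=o(\sqrt n)$, which proves (i).

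The row bound in (ii) is immediate. The tail bound for weighted sums of $\chi^2$ variables gives $\xi_i^TB^*\xi_i-1=\tilde O(\sqrt\kappa)$. Replacing $B^*$ by $\Sigma B^*\Sigma$ changes this by $O(k\theta\sqrt{k/n})=o(\sqrt\kappa)$. This proves (ii).

For (iii), it suffices to treat $\mathcal A_0$ and matrices $T$ in an $\eta\sqrt\kappa$-net. The net has $\exp(\tilde O(n^{0.82}))$ points. For fixed $T$, the variables $\zeta_i=(\mathcal A_0T)_i/2$ are independent, with $E\zeta_i^2=\|T\|_F^2/2$ and $E\zeta_i^4=O(\kappa^2)$. Therefore

$$E\min(\zeta_i^2,\tau^2)\ge\|T\|_F^2/2-O(\kappa n^{-0.02}).$$

By Hoeffding's inequality, the sum of these truncated squares falls $\kappa n^{0.98}$ below its mean with probability at most $\exp(-2n^{0.92})$. This permits a union bound over the net. Since $\sum\zeta_i^2=n\|T\|_F^2/2+o(n\kappa)$, we get

$$\sum_i(|\zeta_i|-\tau)_+^2\le\sum_i(\zeta_i^2-\tau^2)_+=o(n\kappa).$$

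∎

**Lemma 4.2 A nearly optimal point**

*Let $\bar Y=\sqrt n\,U(B^*)^{1/2}$. There is a matrix $Y^o$ with unit rows such that*

$$\langle Y^o,LY^o\rangle\le n\Phi+o(n\kappa),\qquad\|Y^o-\bar Y\|_F^2=\tilde O(n\kappa).$$

*In particular $\|Y^o\|^2=\tilde O(n\kappa)$.*

**Proof:**
Let $c=\mathcal AB^*/2$. The rows of $\bar Y$ satisfy $\|\bar y_i\|^2=1+2c_i$. Also $\|c\|^2\sim n\|B^*\|_F^2/2$ and $\|\bar Y\|^2=n\theta$. Put

$$V=GPC\bar Y/\gamma'=C\bar Y-UU^TC\bar Y+(GP-\gamma'P)C\bar Y/\gamma' .$$

Then $\|V\|_F^2=\tilde O(n\kappa)$.

By (7) and Lemma 4.1, the second term has squared Frobenius norm $O(n\kappa^2)$ and rows of length $O(\kappa\sqrt k)$. By (6), the rows of the third term have length $\tilde O(\sqrt\kappa)$. Again by (6), their inner products with the $\bar y_i$ have sum of squares

$$\tilde O(1/n)\|C\bar Y\bar Y^T\|_F^2=\tilde O(n\kappa^2).$$

Consequently $\max\|v_i\|=O(\tau)$, and

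$$\sum_i(\langle v_i,\bar y_i\rangle-c_i)^2=o(n\kappa),\qquad\sum_i\|v_i\|^4=o(n\kappa).$$

So normalizing the rows of $\bar Y-V$ changes it by $o(\sqrt{n\kappa})$ in Frobenius norm. Let $Y^o$ be the result.

Since $V=PV$, we have $\langle\bar Y,LV\rangle=0$. Moreover $\langle\bar Y,L\bar Y\rangle=n\langle\Lambda,B^*\rangle$, and

$$\langle V,LV\rangle\le\langle V,G^{-1}V\rangle=\sum_ic_i\langle v_i,\bar y_i\rangle/\gamma'=\tfrac n2\|B^*\|_F^2+o(n\kappa).$$

The triangle inequality for $\|L^{1/2}\cdot\|_F$ completes the proof. ∎

### 4.3 Lower bounds

**Lemma 4.3 Solutions are spread out**

*Every $X\in\mathcal E$ satisfies $\|X/n\|_F^2\le6\langle L,X\rangle/n+o(\kappa)$.*

**Proof:**
Write $X=YY^T$ with $Y^TY=n\,\mathrm{diag}(\sigma)$, where $\sigma\in R^n$ is a probability vector. Then $\|X/n\|_F=\|\sigma\|$. Let $u_i=\sum_a\sigma_a(\Xi_{ia}^2-1)$. Since $Y$ has unit rows, (5) gives

$$E\max_X\Big[\frac{\|\sigma\|^2}6-\frac{\langle Q,X\rangle}n\Big]\le E\max_\sigma\Big[\frac{\|\sigma\|^2}6+\frac2n\sum_i\sqrt{1+u_i}\Big].$$

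For $u\ge-1$ we have $(\sqrt{1+u}-1)^2\ge u^2/(4+2u)\ge u^2(\frac16-\frac{4+2u}{144})$. Therefore

$$2\sqrt{1+u}\le2+u-\tfrac5{36}u^2+\tfrac1{72}u^3 .$$

The first three moments of $u_i$ are $0$, $2\|\sigma\|^2$ and $8\sum\sigma_a^3\le8\|\sigma\|^2$. So this polynomial has mean at most $2-\|\sigma\|^2/6$.

For $j\le3$, the average of the $u_i^j$ is a convex combination of the $n^j$ averages $\frac1n\sum_i\prod_{t\le j}(\Xi_{ia_t}^2-1)$. A sufficiently high fixed moment shows that the largest deviation of these averages from their means has expectation $O(n^{-0.45})$. Thus the left side is at most $2+o(\kappa)$.

The maximum on the left is an $O(n^{-1/2})$-Lipschitz function of standard normal variables. Concentration and $\lambda_{min}(Q)=-2+o(\kappa)$ finish the proof. ∎

**Lemma 4.4 A fixed diagonal perturbation**

*For $\|d\|_\infty\le1/2$, put $D'=D-D^2/(1-\|d\|_\infty)$. The following hold for large $n$, with error terms that do not depend on $d$.*

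*(i) If $d$ is fixed, then $L+D\succeq(tr(D')/n-o(\kappa))I$ with probability at least $1/2$.*

*(ii) If $d$ is determined by $U$ and $\|d\|_\infty\le2\tau$, then given $U$, with probability at least $1/2$,*

$$L+D\succeq U(\Lambda+U^TD'U)U^T+\frac{tr D'}nP-o(\kappa)I .$$

**Proof:**
We prove (ii). The proof of (i) is the same, with $U$ empty and $P=I$.

Let $Q'$ be an independent GOE matrix. Write $v=Ua+w$ with $w=Pv$, and let $\zeta\ge0$ be the maximum over $\|v\|\le1$ of

$$a^TU^TD'Ua+\frac{tr D'}n\|w\|^2-v^TDv-w^T(Q'+2I)w .$$

By (5), replacing $-w^TQ'w$ with $2\|w\|\langle h,w\rangle$ does not decrease $E\zeta$. Here $h$ is centered normal with covariance $P/n$.

Put $f=w-\|w\|h$ and $v_0=v-f=Ua+\|w\|h$. Then

$$2\|w\|^2-2\|w\|\langle h,w\rangle=\|f\|^2+(1-\|h\|^2)\|w\|^2 .$$

Completing the square in $f$ gives $\|f\|^2+v^TDv\ge v_0^TD'v_0$. Hence

$$E\zeta\le E\Big[\big|\|h\|^2-1\big|+2\|U^TD'h\|+\big|h^TD'h-tr(D')/n\big|\Big]=O(n^{-1/2}+\tau\sqrt{k/n}).$$

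By Markov's inequality, $\zeta\le n^{-0.45}$ with probability $1-o(1)$.

By interlacing and rigidity, the $j$-th eigenvalue of $P(Q'+2I)P$ on the range of $P$ is at most $\ell_{k+j}+o(\kappa)$. Its eigenvectors are Haar distributed and independent of its eigenvalues. We may therefore couple them with the last $n-k$ columns of $O$, so that $LP\succeq P(Q'+2I)P-o(\kappa)I$. The claim follows from $L=U\Lambda U^T+LP$. ∎

Call $\Gamma\succeq0$ *admissible* if $tr\,\Gamma=O(1)$, $\|\Gamma\|_F^2=O(\kappa)$ and $\langle L,\Gamma\rangle=O(\kappa)$. Such a matrix satisfies

$$tr(P\Gamma)\le\langle L,\Gamma\rangle/\ell_{k+1}=O(n^{-1/150}). \tag{8}$$

By Lemma 4.3, $X/n$ is admissible whenever $X\in\mathcal E$ and $\langle L,X\rangle=O(n\kappa)$.

**Lemma 4.5 Prescribing the effect of a diagonal matrix**

*For every symmetric $k\times k$ matrix $T$ with $\|T\|_F^2=O(\kappa)$, there is a vector $d$ with $\sum d_i=0$, $\|d\|_\infty\le2\tau$ and $\|d\|^2=O(n\kappa)$, such that all admissible $\Gamma$ satisfy*

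$$\langle L+D,\Gamma\rangle\ge\langle\Lambda+T,U^T\Gamma U\rangle-\tfrac12\|T\|_F^2\,tr\,\Gamma-o(\kappa).$$

**Proof:**
We may take $T$ in the net of Lemma 4.1. Clip the entries of $\mathcal AT/2$ to $[-\tau,\tau]$, subtract their mean, and call the result $d$. Then $\|d-\mathcal AT/2\|^2=o(n\kappa)$.

Given $U$, consider

$$F=\max_\Gamma\Big\langle U(\Lambda+U^TD'U)U^T+\frac{trD'}nP-L-D,\ \Gamma\Big\rangle,$$

where $\Gamma$ ranges over the admissible matrices with fixed implied constants. By Lemma 4.4, a median of $F$ is $o(\kappa)$.

In the variable $O^T\Gamma O$, the feasible set is fixed. Only the term $\langle D,\Gamma\rangle$ then depends on the remaining columns of $O$. So $F$ has Lipschitz constant $O(\tau\sqrt\kappa)$, and it exceeds its median by $\kappa n^{-0.02}$ with probability $\exp(-\Omega(n^{0.94}))$. Hence $F=o(\kappa)$ for the whole net.

By (7) and Lemma 4.1,

$$\|U^TDU-T\|_F=o(\sqrt\kappa),\qquad\Big\|U^TD^2U-\frac{\|d\|^2}nI\Big\|_F=O(\tau\sqrt\kappa).$$

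Also $\|d\|^2/n=\frac12\|T\|_F^2+o(\kappa)$ and $tr(D')/n=O(\kappa)$. Substituting these estimates and using (8) gives the result. ∎

**Lemma 4.6 Growth of the gap**

*We have $\langle L,X^*\rangle=n\Phi+o(n\kappa)$. If $X\in\mathcal E$ has gap $g=O(n\kappa)$ and $B=U^TXU/n$, then*

$$g/n\ge\tfrac12\|B-B^*\|_F^2-o(\kappa).$$

**Proof:**
Lemma 4.2 gives $\langle L,X^*\rangle\le n\Phi+o(n\kappa)$. Since $\langle L,X\rangle=\langle L,X^*\rangle+g$, the matrix $X/n$ is admissible. Apply Lemma 4.5 with $T=B$, noting that $\langle D,X\rangle=0$. We get

$$\begin{aligned}\langle L,X\rangle/n+o(\kappa)&\ge\langle\Lambda,B\rangle+\tfrac12\|B\|_F^2\\&=\Phi+\theta(trB-1)+\langle(\Lambda-\theta I)_+,B\rangle+\tfrac12\|B-B^*\|_F^2 .\end{aligned}$$

By (8), $tr B=1-o(1)$. Both claims follow. ∎

**Proof of Theorem 2(b):**
We may assume $g\le n\kappa$. The matrix $B$ has rank at most $p$. By the Eckart–Young theorem and rigidity,

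$$\|B-B^*\|_F^2\ge\sum_{j>p}(\theta-\ell_j)_+^2=\Omega(\kappa).$$

Now apply Lemma 4.6. ∎

## 5 Properties of the Matrix $M^*$

Write $M^*=L+D^*$. Since $D^*Y^*=-LY^*$ and $Y^*$ has unit rows,

$$\sum_id_i^*=-n\Phi+o(n\kappa),\qquad\|d^*\|^2=\|LY^*\|_F^2=O(n\kappa). \tag{9}$$

**Lemma 5.1 The multipliers are nearly equal**

*We have $\|d^*\|_\infty=o(1)$. In particular $\mu_n=4+o(1)$.*

**Proof:**
Let $h=n^{-0.02}$ and $m_i=M_{ii}^*\ge0$. Obtain $Q^{(i)}$ from $Q$ by multiplying the off-diagonal entries of row and column $i$ by $1+h$. Put

$$F_i=\min\{\langle Q^{(i)},X\rangle\mid X\in\mathcal E,\ \|X\|\le n^{0.9}\}.$$

By Lemma 4.3, $X^*$ is feasible here, so $F_i\le b(Q)-2hm_i$. The matrix $Q^{(i)}-\mathrm{diag}(z^*)$ becomes congruent to $M^*$ when $(2h+h^2)m_i$ is added to its $i$-th diagonal entry. Hence $F_i\ge b(Q)-(2h+h^2)m_i$.

Fix $i\ne j$. Condition on all of $Q$ except the two vectors $(Q_{it})$ and $(Q_{jt})$, $t\ne i,j$. Exchanging these vectors changes the sign of $F_i-F_j$, so this difference has mean zero. The rows of a feasible $X$ have length at most $n^{0.45}$. So the difference is an $O(n^{-0.05})$-Lipschitz function of standard normal variables. Consequently $|F_i-F_j|\le h^2$ for all pairs.

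It follows that $m_i\le(1+h/2)m_j+h/2$ for all $i,j$. The average of the $m_i$ is $(trQ-b(Q))/n=2+o(1)$, so every $m_i$ is $2+o(1)$. Finally, $d_i^*=m_i-Q_{ii}+\lambda_{min}(Q)$. ∎

The vector $d^*$ depends on all of $Q$. We therefore need an estimate that is uniform over an $n$-dimensional family of diagonal matrices.

**Lemma 5.2 Arbitrary diagonal perturbations**

*There is an absolute constant $C_0$ such that the following holds for each fixed $A\ge1$. If $\|d\|_\infty\le1/2$, $\|d\|^2\le An\kappa$ and $|\sum d_i|\le An\kappa$, then every orthogonal projection $\Pi$ satisfies*

$$|\langle D,\Pi\rangle|\le C_0\big(1+\langle L+A\kappa I,\Pi\rangle\big).$$

**Proof:**
Put $\tilde D=O^TDO$ and

$$F(d)=\max\{\langle\tilde D,\Gamma\rangle\mid0\preceq\Gamma\preceq I,\ \langle\hat\Lambda+A\kappa I,\Gamma\rangle\le1\}.$$

By rescaling $\Pi$, it suffices to show $F(d)\le C_0$ for all permitted $d$. For fixed $d$, Lemma 4.4(i) gives $D\preceq L+4A\kappa I$ with probability at least $1/2$. So a median of $F(d)$ is at most $4$.

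Lagrange duality gives a multiplier $s\ge0$ with

$$F(d)=s+tr\big(\tilde D-s(\hat\Lambda+A\kappa I)\big)_+ .$$

Thus $s\le F(d)$. Every maximizer $\Gamma$ also maximizes $\langle\tilde D-s(\hat\Lambda+A\kappa I),\Gamma\rangle$ over $0\preceq\Gamma\preceq I$, and so it commutes with $\tilde D-s\hat\Lambda$. Therefore

$$\|\tilde D\Gamma-\Gamma\tilde D\|_F=s\|\hat\Lambda\Gamma-\Gamma\hat\Lambda\|_F\le2s\big(\|\hat\Lambda\|\langle\hat\Lambda,\Gamma\rangle\big)^{1/2}\le5F(d).$$

The left side bounds the derivative of $\langle\tilde D,\Gamma\rangle$ when $O$ moves at unit speed. Hence $\log\max(F(d),1)$ is a $5$-Lipschitz function of $O$. By concentration, $F(d)$ exceeds a suitable absolute constant with probability $O(6^{-n})$.

The permitted vectors form the unit ball of a norm, which has a $\frac12$-net of size at most $5^n$. Since $F$ is sublinear, its maximum on the ball is at most twice its maximum on the net. ∎

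**Lemma 5.3 The small eigenvalues**

*For fixed $\epsilon>0$ and $p'=\lfloor(1+\epsilon/2)r\rfloor$, we have $\mu_1+\dots+\mu_{p'}=\Omega(1)$.*

**Proof:**
Let $d^o$ be the vector given by Lemma 4.5 for $T=B^*$, and put $M^o=L+D^o-\Phi I$. Since $\Phi+\frac12\|B^*\|_F^2=\theta$, all admissible $\Gamma$ satisfy

$$\langle M^o,\Gamma\rangle\ge\langle(\Lambda-\theta I)_+,U^T\Gamma U\rangle-o(\kappa). \tag{10}$$

Write $M^o=M^*+\Delta$. By (9) and Lemma 5.1, we have $\sum\delta_i=o(n\kappa)$, $\|\delta\|_\infty=o(1)$ and $\|\delta\|^2=O(n\kappa)$. Hence $\Gamma=(I-\Delta/5)X^*(I-\Delta/5)/n$ is admissible. Using $M^oX^*=\Delta X^*$ and $\|M^o\|\le5$, we find

$$n\langle M^o,\Gamma\rangle\le\sum_i\delta_i-\tfrac25\|\delta\|^2+\tfrac15\|\delta\|^2 .$$

Together with (10), this gives $\|\delta\|^2=o(n\kappa)$.

Let $\Pi$ project onto the lowest $p'$ eigenvectors of $M^*$. We may assume $\langle M^*,\Pi\rangle\le1$. Lemma 5.2, applied to $2C_0d^*$, gives $\langle L,\Pi\rangle\le\frac12\langle L,\Pi\rangle+O(1)$. So $\kappa\Pi$ is admissible.

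We may multiply $\delta$ by a factor tending to infinity and still apply Lemma 5.2 with $A=1$. Hence $\langle\Delta,\Pi\rangle=o(1)$, and (10) gives

$$\mu_1+\dots+\mu_{p'}\ge\langle(\Lambda-\theta I)_+,U^T\Pi U\rangle-o(1).$$

Here $0\preceq U^T\Pi U\preceq I$, and its trace is $(1-o(1))p'$ by (8). The inner product is therefore at least $\sum_{j\le(1+\epsilon/4)r}(\ell_j-\theta)_+$. This sum is $\Omega(1)$ by rigidity. ∎

**Lemma 5.4 Weights with small average**

*If $w\in[0,4]^n$ and $\sum w_i=o(n)$, then $\mathrm{diag}(w)\preceq8M^*+o(1)I$.*

**Proof:**
There is a set $J$ of size $o(n)$ such that $\mathrm{diag}(w)\preceq4I_J+o(1)I$, where $I_J$ is the coordinate projection. For fixed $J$, Lemma 4.4(i) gives $\lambda_{min}(L-I_J/2)\ge-o(1)$ with probability at least $1/2$. This eigenvalue is a $1$-Lipschitz function of $O$, and there are only $e^{o(n)}$ sets $J$. So the estimate holds for all of them. Finally, $L\preceq M^*+o(1)I$ by Lemma 5.1. ∎

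## 6 Analysis of Second-Order Points

We fix a matrix $Q$ that satisfies the preceding estimates. Let $p\ge(1+\epsilon)c_*/\kappa$, and suppose that $Y$ is a second-order point with $g>0$. Put $X=YY^T$.

By (4), $Y$ has rank $p$ and $g=O(n\kappa)$. So $X/n$ is admissible. Write $M=M(z)=L+D$. Since $\|d-d^*\|^2=\|M^*Y\|_F^2\le\mu_ng$, we have $\|d\|^2=O(n\kappa)$.

### 6.1 Correcting a direction

In Lemma 3.1 we made directions tangent by orthogonal projection. This loses a constant factor, so we now use a cheaper correction. Let $J_0=\{i\mid d_i>\eta\}$, which has $\tilde O(n\kappa)$ elements. Put

$$H=L+\eta I+DI_{J_0}\succeq M,\qquad K=H^{-1}\circ X .$$

Both matrices are positive definite. For $c\in R^n$, let

$$V(c)=H^{-1}\mathrm{diag}(K^{-1}c)Y .$$

This matrix minimizes $\langle V,HV\rangle$ subject to $\langle v_i,y_i\rangle=c_i$ for all $i$. The minimum is $c^TK^{-1}c$.

**Lemma 6.1 Cost of the correction**

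*We have $K^{-1}\preceq5I+DI_{J_0}$. All but $\tilde O(n\kappa)$ eigenvalues of $K^{-1}$ are at most $1+o(1)$.*

**Proof:**
The first claim follows by comparing $V(c)$ with $CY$. For the second, write

$$K=\gamma I+(G-\gamma I)\circ X-(G-H^{-1})\circ X .$$

By (6), the second term has squared Frobenius norm $\tilde O(1/n)\|X\|_F^2=\tilde O(n\kappa)$. The matrix $G-H^{-1}$ is positive semidefinite, with rank at most $|J_0|$ and norm at most $1/\eta$. So $(G-H^{-1})\circ X$ is positive semidefinite with trace $\tilde O(n\kappa)$. Hence all but $\tilde O(n\kappa)$ eigenvalues of $K$ are at least $\gamma-2\eta$. ∎

### 6.2 Reduction of the gap

Rotate the columns of $Y$ so that $Y^TY=n\,\mathrm{diag}(x_1,\dots,x_p)$, with $x_1\ge\dots\ge x_p$. Put $q=\lfloor\epsilon r/4\rfloor$, $m=p-q$ and $x=x_m$. Then $x\le1/m=O(\kappa)$. Let $\Pi$ project onto the span of the first $m$ columns of $Y$, and let $\hat B=UB^*U^T$.

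**Lemma 6.2 An upper bound on the gap**

*If $x\ge\eta\kappa$, then $g/n\le x\langle\hat B,I-\Pi\rangle+o(\kappa)$.*

**Proof:**
Let $N=(I-\Pi)Y^o$. We can write $N=Y^o-YR$ with $\|R\|\le\|Y^o\|/\sqrt{nx}=\tilde O(1)$. Thus the rows of $N$ have length $\tilde O(1)$. By (8) and Lemma 4.2,

$$\|PY\|_F^2=o(n),\qquad\|PN\|_F^2=o(n),\qquad\|N\|^2=\tilde O(n\kappa).$$

Let $u$ be centered normal with covariance $NN^T$. Independently, let $a$ be a uniform unit vector supported on the last $q$ coordinates of $R^p$. Expectations in this proof are over $u$ and $a$.

Put $s=Ya$ and $c=u\circ s$. The covariance of $s$ has trace at most $nx$, norm at most $nx/q$, and diagonal entries at most $1/q$. We first show that

$$E\,c^TK^{-1}c\le x\|N\|_F^2+o(n\kappa). \tag{11}$$

Let $u'=UU^Tu$, $s'=UU^Ts$ and $c'=u'\circ s'$. The matrix $B_u=U^TNN^TU/n$ has trace at most $\|N\|_F^2/n\le1$ and squared Frobenius norm $\tilde O(\kappa)$. Also $Eu_i'^2=trB_u+(\mathcal AB_u)_i$. By Lemma 4.1, the set

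$$J=J_0\cup\{i\mid Eu_i'^2>\|N\|_F^2/n+\eta\}$$

has $\tilde O(n\kappa)$ elements. Let $S$ be its complement, and split $c=I_Jc+I_S(c-c')+I_Sc'$. We bound the expected cost of each part.

By Lemma 6.1, the first part costs at most $\tilde O(\kappa)\sum_{i\in J}(5+|d_i|)=\tilde O(n\kappa^2)$.

On vectors supported on $S$, the form $K^{-1}$ is at most $5I$. Since $c-c'=(Pu)\circ s+u'\circ(Ps)$, the second part costs

$$O(1/q)\big(\|PN\|_F^2+\|PY\|_F^2\big)=o(n\kappa).$$

For the third part, apply interlacing to the principal submatrix of $K^{-1}$ on $S$. This gives $\tilde O(n\kappa)$ orthonormal vectors $f$, supported on $S$, such that the cost is at most

$$(1+o(1))E\|I_Sc'\|^2+5\sum_fE\langle f,c'\rangle^2 .$$

By the definition of $J$, we have $E\|I_Sc'\|^2\le(\|N\|_F^2/n+\eta)nx$. Next, $\langle f,c'\rangle$ is a bilinear form in the independent vectors $U^Tu$ and $U^Ts$. So (7) and Lemma 4.1 give

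$$E\langle f,c'\rangle^2\le\|N\|^2\,\frac{nx}q\,\|U^T\mathrm{diag}(f)U\|_F^2\le\tilde O(n^2\kappa^3)(k\bar f^2+1/n).$$

Bessel's inequality gives $\sum_f\bar f^2\le1/n$. The sum over $f$ is therefore $\tilde O(n^2\kappa^4)=o(n\kappa)$. The square root of the expected cost is a norm, so (11) follows from the triangle inequality.

The direction $ua^T-V(c)$ is permitted in (3). Hence

$$0\le E\,u^TMu-2E\langle Mu,V(c)a\rangle+E\,c^TK^{-1}c. \tag{12}$$

Since $MY=0$, the first term equals

$$\langle Y^o,MY^o\rangle=\langle Y^o,LY^o\rangle-\langle L,X\rangle\le-g+o(n\kappa).$$

For the second term, we have $E\|Mu\|^2=\|MY^o\|_F^2=O(n\kappa)$. Also $V(c)a=H^{-1}(s\circ K^{-1}c)$, so

$$\|V(c)a\|^2\le\eta^{-2}\|s\|_\infty^2\|K^{-1}\|\,c^TK^{-1}c .$$

By Lemma 6.1, $\|K^{-1}\|=O(n^{0.3})$. Concentration on the sphere gives $\|s\|_\infty^2\le(\log n)^2/q$, except with probability $e^{-\Omega(\log^2n)}$. The exceptional event contributes $o(1)$ to the expectation, because $\|s\|_\infty\le1$ always and $u$ is independent of $s$. Thus $E\|V(c)a\|^2=\tilde O(n^{-0.1})\,n\kappa$. By the Cauchy–Schwarz inequality, the second term of (12) is $o(n\kappa)$.

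We conclude that $g\le x\|N\|_F^2+o(n\kappa)$. Finally, Lemma 4.2 gives $\|N\|_F^2=n\langle\hat B,I-\Pi\rangle+o(n)$. ∎

The next step uses the excess of $p$ over $r$. A related matrix inequality is used for unconstrained factorizations in [19]. We shall also need an elementary bound. If $\Gamma\succeq0$ has trace one and $\Pi'$ is an orthogonal projection, then the Cauchy–Schwarz inequality gives

$$\|\Gamma-\Pi'\Gamma\Pi'\|_1\le2\big(1-\langle\Pi',\Gamma\rangle\big)^{1/2}. \tag{13}$$

**Lemma 6.3 Closeness to the optimal solution**

*We have $g=o(n\kappa)$ and $\|X-X^*\|_1=o(n)$.*

**Proof:**
We first show that $x=o(\kappa)$. We may assume $x\ge\eta\kappa$. Let $\Pi^*$ project onto the range of $\hat B$. Put $T=\Pi-\Pi^*$ and $t=\langle\Pi,I-\Pi^*\rangle$.

The first $m$ eigenvalues of $X/n$ are at least $x$, and the others sum to at most $qx$. Therefore

$$\langle X/n-\hat B,T\rangle\ge xt-qx+\langle\hat B,I-\Pi\rangle,\qquad\|T\|_F^2=2t-(m-r).$$

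Let $B=U^TXU/n$. By (8) and (13), $\|X/n-UBU^T\|_1=o(1)$. Since $\|T\|\le1$, Lemma 4.6 gives

$$\begin{aligned}g/n&\ge\tfrac12\|B-B^*\|_F^2-o(\kappa)\\&\ge x\langle UBU^T-\hat B,T\rangle-\tfrac12x^2\|T\|_F^2-o(\kappa)\\&\ge x\langle\hat B,I-\Pi\rangle+\tfrac12x^2(p-r-3q)-o(\kappa).\end{aligned}$$

Compare this with Lemma 6.2. Since $p-r-3q=\Omega(1/\kappa)$, we get $x=o(\kappa)$. Now (4) gives $g\le2\mu_nnx=o(n\kappa)$.

By Lemma 4.6, $\|B-B^*\|_F=o(\sqrt\kappa)$. The matrix $\Pi^*(X/n)\Pi^*-\hat B$ has rank at most $r=O(1/\kappa)$, so its trace norm is $o(1)$. In particular $\langle\Pi^*,X/n\rangle=1-o(1)$, and (13) gives $\|X/n-\hat B\|_1=o(1)$. The argument of this paragraph also applies to $X^*$, whose gap is zero. ∎

### 6.3 The gap is zero

**Proof of Theorem 2(a):**
By the polar decomposition, $YR=X^{1/2}$ for some $R$ with $\|R\|\le1$. For this $R$, the weights in Lemma 3.1 lie in $[0,4]$. The Powers–Størmer inequality [14] and Lemma 6.3 give

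$$\sum_iw_i=\|X^{1/2}-(X^*)^{1/2}\|_F^2\le\|X-X^*\|_1=o(n).$$

By Lemmas 3.1, 5.1 and 5.4, there is a positive sequence $\alpha\to0$, independent of $p$ and $Y$, such that

$$gI_p\preceq40\,Y^TM^*Y+\alpha Y^TY .$$

The matrix $Y^TM^*Y$ is positive semidefinite with trace $g$. So at most $80$ of its eigenvalues exceed $g/80$. On the span of its other eigenvectors, the form $Y^TY$ is at least $g/(2\alpha)$. Thus $X$ has at least $p-80$ eigenvalues that are at least $g/(2\alpha)$, and

$$g=\langle M^*,X\rangle\ge\frac g{2\alpha}(\mu_1+\dots+\mu_{p-80}).$$

By Lemma 5.3, the sum is bounded below by a positive constant. For large $n$ this contradicts $g>0$. ∎

## 7 Conclusions

For a GOE matrix, with high probability, any method that reaches a second-order point of (2) with $p\ge(1+\epsilon)c_*n^{2/5}$ finds the exact bound (1) and its certificate $z^*$. This takes about $0.932\,n^{7/5}$ variables, compared with $\sqrt2\,n^{3/2}$ under the general guarantee. The constant $c_*$ cannot be lowered.

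We have not bounded the number of iterations needed to reach such a point. Theorem 1 holds for every matrix, but our estimates of $M^*$ use Gaussian comparison and rotational invariance. We leave open whether the same threshold holds for random $\pm1$ matrices and for dense random graphs.
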